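# A short proof of the distribution theory for a rank measure of upward income mobility

Claude

*Autonomous unpublished manuscript*

Bhattacharya and Mazumder (2011) measure upward mobility by the probability that a child's income rank exceeds the parents' rank by a given margin. Their main theoretical result is that the sample analog is asymptotically normal and can be bootstrapped. We give a short proof for i.i.d. data, under a first-order smoothness condition at the boundary of the event being counted. The condition follows from the regularity that the original proof uses tacitly. The estimator is monotone in the errors of the estimated ranks, so it suffices to treat finitely many nonrandom errors, and for those Chebyshev's inequality is enough. One argument covers both the sample and the bootstrap. It avoids the Hadamard differentiability lemma of the original paper, which we show to be false as stated. The covariate-conditioned estimators are treated in a few lines under a bounded density condition.

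KEYWORDS. Intergenerational mobility, upward mobility, estimated ranks, bootstrap, monotonicity.

JEL CLASSIFICATION. C14, D31.

## 1. INTRODUCTION

How often children from poor families overtake their parents is a basic question about an income distribution. Bhattacharya and Mazumder (2011), henceforth BM, answer it by taking the families whose parental rank is at most $s$ and counting those in which the child's rank is higher by more than $\tau$. Inference on this count is not routine. The ranks come from the same sample, the count is discontinuous in them, and the error in the ranks is as large as the sampling error.

BM's main theorem (their Section 4.2 and Proposition 2) states that the estimator is nonetheless $\sqrt n$-normal and that the bootstrap reproduces its distribution. They argue that the measure is a Hadamard differentiable function of the bivariate income c.d.f., through a seven-term expansion controlled by eight tail conditions. They then apply the functional delta method and its bootstrap version.

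Our proof starts from the fact that the count can only rise when children's ranks are raised and parents' ranks are lowered. If the rank errors were a fixed continuous function divided by $\sqrt n$, a mean and a variance would determine their effect. With high probability, the actual errors lie between two nearby members of a fixed finite list of such functions. Monotonicity then gives the result. The only limit theorems needed are the central limit theorem and Donsker's theorem for one uniform sample.

Two points about scope should be made at the outset. First, we prove BM's theorem and not their differentiability lemma, which is false as stated. Second, their proof uses regularity that their tail conditions do not list: continuous densities, positivity of the densities by which it divides, and $s+\tau<1$. We prove the theorem under this regularity alone, without the tail conditions. We also show by example that the tail conditions by themselves do not imply it.

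Section 2 reviews earlier work, Section 3 defines the parameters, Section 4 states the results, and Section 5 concludes. Appendix A contains the whole proof of the main theorem. Appendix B checks its condition from the income densities, Appendix C treats covariates, and Appendix D gives the counterexamples.

## 2. RELATED LITERATURE

The closest general method is that of van der Vaart and Wellner (2007), who built on Ghoudi and Rémillard (1998). Their Theorem 2.3 covers a tight estimation error by finitely many balls, and their Theorem 3.2 uses monotonicity to construct envelopes. We borrow both ideas, and our equation (6) is an elementary relative of their Lemma 3.2. Their method splits a statistic into a centered empirical process and a drift. Applying it here would require an envelope condition uniform over compact sets of directions, a delta method for the drift, and a further argument for the bootstrap. We apply monotonicity to the uncentered count. This removes all three steps and leaves one derivative in a fixed direction.

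The use of monotonicity to pass from fixed to random arguments is classical. It appears in Jurečková (1969) and in Ghosh's (1971) proof of the Bahadur representation, of which our argument is a function-valued version. Our representation of the bootstrap empirical c.d.f. is that of Bickel and Freedman (1981).

We know of no proof other than BM's for this estimator under general dependence. For independent incomes and $\tau=0$, it counts the exceedances of a uniform random permutation, for which Barbour and Janson (2009) gave a functional limit theorem. Radulović, Wegkamp, and Zhao (2017) studied empirical copula processes indexed by smooth functions or functions of bounded variation. These classes exclude the indicator of a region with a slanted edge. Lai, Shih, and Chen (2025) conditioned on an exact parental rank, which gives a different parameter and different estimators.

## 3. PARAMETERS OF INTEREST

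### 3.1 Upward mobility

Let $Y_0$ and $Y_1$ be the incomes of parent and child, with continuous marginal c.d.f.'s $F_0$ and $F_1$. The ranks $U_j:=F_j(Y_j)$ are uniform on $[0,1]$. Fix $s\in(0,1)$ and $\tau\ge0$, and put $D:=U_1-U_0-\tau$. Upward mobility is

$$v:=\Pr(D>0\mid U_0\le s).$$

### 3.2 Conditional measures

For a covariate $X\in\mathbb R^d$, both of BM's conditional measures have the form

$$m(x):=\Pr(Z_1>0\mid Z_0\le0,\ X=x).$$

Conditional upward mobility takes $(Z_0,Z_1)=(U_0-s,\ D)$. The conditional transition probability takes $Z_j=Y_j-\zeta_j$, where $\zeta_j$ is a marginal quantile of $Y_j$.

## 4. ESTIMATION AND DISTRIBUTION THEORY

The data are $n$ i.i.d. observations throughout.

### 4.1 Marginal upward mobility

With $\hat F_0$ and $\hat F_1$ the empirical marginal c.d.f.'s, the estimator is

$$\hat v:=\frac1{ns}\sum_{i=1}^n 1\{\hat F_1(Y_{1i})-\hat F_0(Y_{0i})>\tau,\ \hat F_0(Y_{0i})\le s\}.\tag{1}$$

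Let $\hat v^*$ be the same statistic, with ranks recomputed, for $n$ pairs drawn from the data with replacement. Write $P$ for the law of $(U_0,U_1)$. Write $P_n$ and $P_n^*$ for the empirical laws of these pairs in the sample and in the resample.

The event being counted has two edges, $D=0$ and $U_0=s$. We ask for one derivative across each.

CONDITION R.

R1. For some $s'\in(s,1)$ and almost every $u\in(0,s')$, the function $r\mapsto\Pr(D\le r\mid U_0=u)$ has a derivative $\lambda(u)$ at $r=0$, and

$$\Pr(|D|\le r\mid U_0=u)\le M(u)\,r\quad\text{for all }r>0,\qquad\text{where }\int_0^{s'}M(u)\,du<\infty.$$

R2. The function $u\mapsto\Pr(U_0\le u,\ D>0)$ has a derivative $p$ at $u=s$.

Since $0\le\lambda\le M$, the following function is bounded:

$$\psi(u_0,u_1):=\frac1s\Big[\big(1\{u_1>u_0+\tau\}-p\big)1\{u_0\le s\}+\int_0^s\lambda(u)\big(1\{u_1\le u+\tau\}-1\{u_0\le u\}\big)\,du\Big].$$

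Let $\omega^2$ be its variance under $P$.

**THEOREM 1.** *Under Condition R,*

$$\sqrt n(\hat v-v)=\sqrt n(P_n-P)\psi+o_p(1),\qquad \sqrt n(\hat v^*-\hat v)=\sqrt n(P_n^*-P_n)\psi+o_p(1).\tag{2}$$

*Hence $\sqrt n(\hat v-v)\to_d N(0,\omega^2)$, and the conditional law of $\sqrt n(\hat v^*-\hat v)$ given the data converges weakly to $N(0,\omega^2)$ in probability. The same holds with leave-one-out ranks, or with $\ge\tau$ in place of $>\tau$ in (1).*

The proof is in Appendix A. When $\omega>0$, the limit c.d.f. is continuous, so the bootstrap c.d.f. is uniformly consistent. The measure for parental ranks in $[s_1,s_2]$ is handled by subtracting two expansions (2), provided Condition R holds at both endpoints.

### 4.2 Conditions on the income densities

Let incomes lie in $[1,\infty)$, as in BM, with joint density $f$. Let $f_0$ and $f_1$ be the marginal densities obtained by integrating $f$, and put $\xi:=F_0^{-1}(s)$.

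**COROLLARY 1.** *Suppose that $f$, $f_0$, and $f_1$ are continuous, that $f_0(\xi)>0$, and that one of the following holds:*

*(a) $s+\tau<1$, and $f_1>0$ on $\{y:\tau\le F_1(y)\le s+\tau\}$;*

*(b) for some $\eta>0$ and $C<\infty$, we have $f(y_0,y_1)\le Cf_1(y_1)$ whenever $F_0(y_0)\le s+\eta$ and $|F_1(y_1)-F_0(y_0)-\tau|\le\eta$.*

*Then Condition R holds, and so do the conclusions of Theorem 1.*

The proof is in Appendix B.

Case (a) is BM's theorem with their tail Conditions A and B removed. Its hypotheses are the ones their proof uses without listing them. That proof differentiates $f$, passes to the limit inside $f_0$ and $f_1$, and divides by $f_0(\xi)$ and by $f_1$ along the curve $y_1=F_1^{-1}(F_0(y_0)+\tau)$. Their display (22) bounds this curve for $y_0\le\xi$, which for their unbounded incomes means $s+\tau<1$. Examples 2 and 3 in Appendix D satisfy Conditions A and B, but have $f_0(\xi)=0$ and $s+\tau=1$, respectively. In both, the centered normal limit fails.

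Case (b) places no restriction on $s+\tau$. It covers BM's bivariate Pareto example with index $\gamma$ for every $s$ and $\tau$, since there $f\le(\gamma+1)f_1$.

The function $\psi$ also corrects the sign of the first term of BM's derivative, which is reversed in their display (20). The bootstrap does not use that formula.

### 4.3 Conditional measures

Let $X$ have density $f_X$. Let $K$ be a kernel with $\int|K|<\infty$, let $\sigma_n>0$ be a bandwidth, and put $K_i:=\sigma_n^{-d}K((X_i-x)/\sigma_n)$. Let $\hat Z_i$ estimate $Z_i=(Z_{0i},Z_{1i})$.

**THEOREM 2.** *Suppose that $\max_{i,j}|\hat Z_{ji}-Z_{ji}|=O_p(n^{-1/2})$ and that*

$$f_X(y)\Pr(|Z_j|\le r\mid X=y)\le Cr\quad\text{for all }y,\ r>0,\ j=0,1.\tag{3}$$

*Let $w(z)$ be any indicator that depends only on the signs of the coordinates of $z$. Then, for each fixed $x$,*

$$\frac1n\sum_{i=1}^n|K_i|\,|w(\hat Z_i)-w(Z_i)|=O_p(n^{-1/2}).$$

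The proof is in Appendix C.

The first hypothesis always holds for empirical ranks, and it holds for $\sqrt n$-consistent sample quantiles. Bound (3) is the density bound that BM use in their displays (11) and (25).

Suppose that $\sigma_n\to0$ and that the kernel averages in the denominators have positive probability limits. By Theorem 2, estimating $Z_i$ then changes each Nadaraya–Watson regression, and the ratio that estimates $m(x)$, by $O_p(n^{-1/2})=o_p((n\sigma_n^d)^{-1/2})$. For transition probabilities this is BM's Proposition 1. For upward mobility it leaves a ratio of two ordinary kernel regressions. The first-order expansion of that ratio, under the usual smoothness and bandwidth conditions, is their Proposition 3.

## 5. CONCLUDING THOUGHTS

Under Condition R, inference on upward mobility needs only the monotonicity of the estimator in the ranks and one derivative across each edge of the event. Because the argument for a fixed rank error uses only two moments, it applies unchanged to the resample. Our results are for fixed $s$, $\tau$, and $x$. We have not treated uniform confidence bands, survey weights, or atoms in the income distributions.

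## APPENDIXES WITH PROOFS

## APPENDIX A

### Proof of Theorem 1

Let $Q_n$ stand for either $P_n$ or $P_n^*$, and let $\tilde v$ stand for $\hat v$ or $\hat v^*$ accordingly. Probabilities refer to the data and the resampling jointly, unless stated otherwise.

For a pair $h=(h_0,h_1)$ of bounded Borel functions on $[0,1]$, let $\|h\|$ be the larger of their supremum norms. Extend each $h_j$ to $\mathbb R$ by its endpoint values, and note that $\lambda(u)=0$ when $u+\tau>1$. Define

$$A(h):=\{(u_0,u_1):\ u_1+h_1(u_1)>u_0+h_0(u_0)+\tau,\ \ u_0+h_0(u_0)\le s\},$$

$$T_n(h):=\sqrt n\,\big[Q_nA(h/\sqrt n)-Q_nA(0)\big],$$

$$L(h):=\int_0^s\lambda(u)\{h_1(u+\tau)-h_0(u)\}\,du-p\,h_0(s).$$

The scaled rank errors are $\hat h_j(u):=\sqrt n\,(Q_n\{u_j\le u\}-u)$. Almost surely the $U_{ji}$ are ordered as the $Y_{ji}$ are, so $s\tilde v=Q_nA(\hat h/\sqrt n)$. Thus, using Fubini's theorem for the second line,

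$$s\sqrt n(\tilde v-v)=\sqrt n(Q_n-P)A(0)+T_n(\hat h),$$

$$s\sqrt n(Q_n-P)\psi=\sqrt n(Q_n-P)A(0)+L(\hat h).\tag{4}$$

We show that $T_n(\hat h)-L(\hat h)=o_p(1)$ in three steps.

*Step 1.* For each fixed continuous $h$, $T_n(h)\to L(h)$ in probability.

*Step 2.* For each $\varepsilon>0$, there is a finite set $\mathcal G$ of continuous pairs such that $\Pr(\min_{g\in\mathcal G}\|\hat h-g\|<\varepsilon)>1-\varepsilon$ for all large $n$.

*Step 3.* $T_n(\hat h)-L(\hat h)\to0$ in probability.

**Proving Step 1.** Put $t:=n^{-1/2}$ and $\varphi:=1_{A(th)}-1_{A(0)}$, so that $T_n(h)=\sqrt n\,Q_n\varphi$. Its mean is $P\varphi/t$. Its variance is at most $2P\varphi^2$, because sampling and resampling each contribute at most $P\varphi^2$. By R1,

$$P\varphi^2\le\Pr(|U_0-s|\le t\|h\|)+\Pr(U_0\le s,\ |D|\le2t\|h\|)=O(t).$$

By Chebyshev's inequality, it remains to show that $P\varphi/t\to L(h)$. Let $I_t(u):=1\{u+th_0(u)\le s\}$ and

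$$\Delta_t(u):=\Pr\big(D+t\{h_1(u+\tau+D)-h_0(u)\}>0\mid U_0=u\big)-\Pr(D>0\mid U_0=u).$$

Then

$$P\varphi=\int_0^1I_t(u)\Delta_t(u)\,du+E\big[(I_t(U_0)-I_0(U_0))1\{D>0\}\big].\tag{5}$$

One observation handles both terms. Let $\mu$ be a finite measure on $\mathbb R$ whose distribution function $G$ is differentiable at $a$, and let $\rho$ be bounded and continuous. Then

$$\mu\{x:x+t\rho(x)\le a\}=G(a)-t\rho(a)G'(a)+o(t).\tag{6}$$

Indeed, only points within $t\|\rho\|$ of $a$ can change sides, and for small $t$ these satisfy $|\rho(x)-\rho(a)|\le\varepsilon$. So the set lies between the half-lines ending at $a-t\rho(a)-t\varepsilon$ and $a-t\rho(a)+t\varepsilon$, for any $\varepsilon>0$ and all small $t$.

Apply (6) at $a=s$ to $\mu=\Pr(U_0\in\cdot\,,\ D>0)$. The second term of (5) is then $-tp\,h_0(s)+o(t)$.

Apply (6) at $a=0$ to the law of $D$ given $U_0=u$. This gives $\Delta_t(u)/t\to\lambda(u)\{h_1(u+\tau)-h_0(u)\}$ for almost every $u<s'$. Moreover, $|\Delta_t(u)|/t\le2\|h\|M(u)$ by R1. Finally, $I_t(u)\to1\{u<s\}$ for $u\ne s$, and $I_t$ vanishes beyond $s'$ for small $t$. Dominated convergence now gives $P\varphi/t\to L(h)$.

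**Proving Step 2.** It suffices to treat each coordinate $j$ separately. Let $G_n$ be the empirical c.d.f. of $U_{j1},\dots,U_{jn}$, and let $\alpha_n(u):=\sqrt n(G_n(u)-u)$. Donsker's theorem (van der Vaart (1998, Theorem 19.3)) states that $\alpha_n$ converges in distribution, in the supremum norm, to a Brownian bridge. The bridge takes values in the separable space $C[0,1]$, so finitely many open $\varepsilon$-balls with continuous centers carry more than $1-\varepsilon$ of its law. The portmanteau theorem gives the claim for $Q_n=P_n$, where $\hat h_j=\alpha_n$.

For $Q_n=P_n^*$, the $j$th coordinates of the resample can be generated by applying $G_n^{-1}$ to $n$ new uniform variables. Hence $\hat h_j$ has the law of $\alpha_n+\alpha_n'\circ G_n$, where $\alpha_n'$ is an independent copy of $\alpha_n$. For continuous $g$ and $g'$,

$$\|\alpha_n+\alpha_n'\circ G_n-(g+g')\|\le\|\alpha_n-g\|+\|\alpha_n'-g'\|+\|g'\circ G_n-g'\|.$$

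The last term is $o_p(1)$ because $g'$ is uniformly continuous. So the sums $g+g'$ of the centers chosen above, with $\varepsilon/3$ in place of $\varepsilon$, form the required finite set.

**Proving Step 3.** The set $A(h)$ grows when $h_0$ decreases and $h_1$ increases. Let $e$ be the constant pair $(-1,1)$. If $\|\hat h-g\|<\varepsilon$, then

$$T_n(g-\varepsilon e)\le T_n(\hat h)\le T_n(g+\varepsilon e).$$

Also, $L$ is Lipschitz with constant $\kappa:=p+2\int_0^s\lambda$. On the event in Step 2, therefore,

$$|T_n(\hat h)-L(\hat h)|\le\max_{g\in\mathcal G,\ \pm}|T_n(g\pm\varepsilon e)-L(g\pm\varepsilon e)|+2\kappa\varepsilon.$$

The maximum is over finitely many fixed continuous pairs, so it is $o_p(1)$ by Step 1. Since $\varepsilon$ is arbitrary, Step 3 follows.

**Conclusion.** By (4), $\sqrt n(\tilde v-v)=\sqrt n(Q_n-P)\psi+o_p(1)$ for both choices of $Q_n$. This is the first half of (2), and subtracting the two expansions gives the second. The central limit theorem gives the limit of $\hat v$.

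Given the data, $\sqrt n(P_n^*-P_n)\psi$ is a normalized sum of i.i.d. centered, uniformly bounded variables. Their variance $P_n\psi^2-(P_n\psi)^2$ tends to $\omega^2$ almost surely. By Lindeberg's theorem, the conditional law tends to $N(0,\omega^2)$ almost surely. The remainder $R_n$ in (2) satisfies $E[\Pr(|R_n|>\varepsilon\mid\text{data})]=\Pr(|R_n|>\varepsilon)\to0$, so it is also conditionally negligible, in probability.

Steps 2 and 3 are unaffected if $\hat h$ is changed by $o(1)$ in norm. Leave-one-out ranks change it by $O(n^{-1/2})$. The count with $\ge\tau$ lies between the strict counts for $\hat h$ and $\hat h+e/n$. This covers the variants. ∎

## APPENDIX B

### Proof of Corollary 1

First, (a) implies (b). For small $\eta$, the set $\{y:\tau-\eta\le F_1(y)\le s+\tau+2\eta\}$ is compact and $f_1$ is bounded away from zero on it. The strip in (b) is then compact, so $f$ is bounded on it.

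Assume (b), with $s':=s+\eta<1$, and write $q_j:=F_j^{-1}$. The density of $U_1$ given $U_0=u$ is

$$c(u,w)=\frac{f(q_0(u),q_1(w))}{f_0(q_0(u))\,f_1(q_1(w))},\qquad 0<w<1.$$

Since $f_j(Y_j)>0$ almost surely, $f_j\circ q_j>0$ almost everywhere, and $q_j$ is continuous wherever this holds. So for almost every $u$, either $u+\tau>1$ or $c(u,\cdot)$ is continuous at $u+\tau$. In both cases $\lambda(u)$ exists.

By (b), the bound in R1 holds with $M(u):=2C/f_0(q_0(u))+1/\eta$. This function is integrable, because

$$\int_0^{s'}\frac{du}{f_0(q_0(u))}=E\,\frac{1\{Y_0\le q_0(s')\}}{f_0(Y_0)}\le q_0(s')<\infty.$$

Finally, $f_0(\xi)>0$ implies that the probability densities $c(u,\cdot)$ converge to the probability density $c(s,\cdot)$ almost everywhere as $u\to s$. By Scheffé's lemma they converge in $L^1$. Thus $\Pr(D>0\mid U_0=u)=\int_0^11\{w>u+\tau\}c(u,w)\,dw$ is continuous at $s$, which gives R2. ∎

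## APPENDIX C

### Proof of Theorem 2

Choose $b$ so that $\max_{i,j}|\hat Z_{ji}-Z_{ji}|\le b/\sqrt n$ with probability at least $1-\varepsilon$ for large $n$. On this event, $w(\hat Z_i)\ne w(Z_i)$ forces $\min_j|Z_{ji}|\le b/\sqrt n$. The average in the theorem is then at most

$$\frac1n\sum_{i=1}^n|K_i|\,1\{\min_j|Z_{ji}|\le b/\sqrt n\}.$$

By (3), this variable has expectation at most $2Cb\,n^{-1/2}\int|K|$. Markov's inequality completes the proof. ∎

## APPENDIX D

### Counterexamples

Nothing above depends on this appendix. In each example $\tau>0$, and $f=c(F_0,F_1)f_0f_1$ for a copula density $c$. The marginal densities are smooth, have Pareto tails, and satisfy $f_0'(\xi)=0$. They are positive unless stated otherwise. In each case $f$ is smooth, $f$ and $\partial f/\partial y_0$ are bounded, and $\partial f/\partial y_0$ vanishes on the line $y_0=\xi$.

Such a law satisfies BM's Conditions A and B:

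- Parts (i) are polynomial lower bounds on the marginal densities at infinity, which Pareto tails satisfy.
- Parts (ii) are power bounds on $\partial f/\partial y_0$ along the line $y_0=\xi$ and along the curve $y_1=F_1^{-1}(F_0(y_0)+\tau)$. They hold with every exponent, since $y_0$ is bounded on that curve.
- Parts (iii) are lower bounds on the tails, which hold once those exponents are large.
- Parts (iv) follow from the integrability of $f$ along the line and along the curve.

**EXAMPLE 1 (BM's Lemma 1 fails).** That lemma asserts that $s(1-v)$ is a Hadamard differentiable function of the joint c.d.f. $F$ in the supremum norm. If so, $\|F_t-F\|=o(t)$ would imply $v(F_t)-v(F)=o(t)$.

Let $s+\tau<1$ and let incomes be independent under $F$. Take a smooth compactly supported $g$ with $g'(0)=1$. Take a smooth nonzero $\chi\ge0$ with compact support in $(0,s)$ and $\|\chi\|\,\|g''\|<1$. With $z:=(w-u-\tau)/t$, put

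$$C_t(u,w):=uw+t^2\chi(u)g(z).$$

For small $t$, the perturbation is supported inside the unit square, and the mixed derivative $1+t\chi'(u)g'(z)-\chi(u)g''(z)$ is positive. So $C_t$ is a copula, and $F_t:=C_t(F_0,F_1)$ satisfies $\|F_t-F\|=O(t^2)$. Integrating the density over $\{w>u+\tau,\ u\le s\}$ gives

$$s\{v(F_t)-v(F)\}=t\int\chi,$$

which is not $o(t)$. The gap in BM's proof is in their Step 4: uniform convergence of signed distribution functions does not give convergence of the mass of a region with a slanted edge.

**EXAMPLE 2 ($f_0(\xi)=0$).** Let $s+\tau<1$, let $\eta$ be small, and let $c(u,w):=1+a(u)b(w)$. Here $a$ equals $1$ on $(s-\eta,s]$, $-1$ on $(s,s+\eta]$, and $0$ elsewhere. The function $b$ is smooth with compact support in $(0,1)\setminus[s+\tau-\eta,s+\tau+\eta]$. It satisfies $|b|\le1$, $\int_0^1 b=0$, and $\beta:=\int_{s+\tau}^1b>0$. Let $f_0$ vanish to infinite order at the three quantiles where $a$ jumps, so that $f$ is smooth.

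Condition R1 holds. The function in R2 has left and right derivatives $p+\beta$ and $p-\beta$, where $p=1-s-\tau$. Step 1 therefore holds with $L(h)-\beta|h_0(s)|$ in place of $L(h)$. Step 3 used only that $L$ is Lipschitz, so

$$\sqrt n(\hat v-v)=\sqrt n(P_n-P)\psi-(\beta/s)\,|\hat h_0(s)|+o_p(1).$$

By the bivariate central limit theorem, this converges to a law with strictly negative mean.

**EXAMPLE 3 ($s+\tau=1$).** For each large $k$, divide $J_k:=(s-2^{1-k},\,s-2^{-k})$ into $2^k$ equal intervals. Fix a smooth nonzero bump $0\le\phi\le1$ with compact support in $(0,1)$, and let $\phi_{kl}$ be its copy, of the same height, on the $l$th interval. Put

$$c(u,w):=1+\sum_k\Big[2^k\sum_l\phi_{kl}(u)\phi_{kl}(w-\tau)-\sum_l\phi_{kl}(u)\sum_{l'}\phi_{kl'}(w-\tau)\Big].$$

Each bracket integrates to zero in either variable and is at least $-1$. The brackets have disjoint supports, so $c$ is a copula density. On $J_k\times(J_k+\tau)$, both $c$ and $\partial c/\partial u$ are $O(8^k)$. With $F_1(y)=1-y^{-1/2}$ we have $f_1=O(8^{-k})$ there, so $f$ and $\partial f/\partial y_0$ are bounded. However, $\int_{J_k}\lambda\ge\int_0^1\phi^2$ for every $k$, so $\lambda$ is not integrable near $s$.

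Let $B$ be a Brownian bridge. Take a continuous $g_0$ that is positive at $0$ and $1$ and has $g_0(s)=-1$. Then $\delta:=\Pr(B<g_0\text{ on }[0,1])>0$. Take $g_1(w):=-\tfrac12-N(1-w)$, with $N$ so large that $\Pr(B>g_1\text{ on }[0,1])>1-\delta/2$. By Donsker's theorem and monotonicity, $T_n(\hat h)\ge T_n(g)$ with probability at least $\delta/3$ for large $n$.

Now take $h=g$ in (5). Since $g_1(1)>g_0(s)$, the integrand is nonnegative near $s$ for small $t$, and the remaining contributions are $O(t)$. Fatou's lemma gives $E\,T_n(g)\to\infty$, while the variance of $T_n(g)$ is at most $2$. Hence $\sqrt n(\hat v-v)$ is not bounded in probability.
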